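# Normal scores from residual ranks in the Gaussian copula model adjusted for linear regression: an elementary analysis under Lipschitz marginal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear regression model of fixed dimension whose error vector has a Gaussian copula and is independent of the covariate. Zhao, Gijbels and Van Keilegom (2020, Theorem 3.4) bounded the distance between the normal scores rank correlation estimator computed from the residuals and its oracle version computed from the errors. We give a short, elementary proof of their theorem that needs neither an empirical process nor an expansion of the residual ranks. The proof yields a sharper bound under fewer conditions. If the marginal densities are Lipschitz on $\mathbb R$, the covariate has a finite second moment, and the regression coefficients are estimated at rate $\delta_{\mathbf B,n}$, then the two estimators differ by $\mathcal O_{\rm p}\{(\delta_{\mathbf B,n}^2+n^{-1})\log n\}$.

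*MSC 2020 subject classifications:* Primary 62G20; secondary 62G30, 62H20.

*Keywords:* Gaussian copula, normal scores rank correlation estimator, rearrangement inequality, residual rank.

## 1. Introduction

### 1.1. Background

A random vector $\mathbf E=(E_1,\dots,E_p)^\top$ with continuous marginal distribution functions $F_1,\dots,F_p$ has a Gaussian copula with correlation matrix $\mathbf R=[r_{kk'}]$ when

$$
\big(\Phi^{-1}(F_1(E_1)),\dots,\Phi^{-1}(F_p(E_p))\big)^\top\sim\mathcal N_p(\mathbf 0,\mathbf R), \tag{1.1}
$$

where $\Phi$ is the standard normal distribution function. Given a sample of $\mathbf E$, one can estimate $\mathbf R$ by replacing the ranks in each coordinate with normal quantiles and forming their correlation matrix $\mathbf R_n$. This estimator is semiparametrically efficient when the marginals are unknown and $\mathbf R$ is an unrestricted positive definite correlation matrix [5, 8].

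### 1.2. Research objective: a direct comparison of residual-based and oracle estimators

Suppose that we only observe a sample of $(\mathbf Y,\mathbf X)\in\mathbb R^p\times\mathbb R^q$, where

$$
\mathbf Y=\mathbf B^\top\mathbf X+\mathbf E \tag{1.2}
$$

and $\mathbf X$ is independent of $\mathbf E$. An estimator of $\mathbf B$ produces residuals, whose ranks give a feasible version $\widehat{\mathbf R}_n$ of $\mathbf R_n$. Theorem 3.4 of Zhao, Gijbels and Van Keilegom [10] provides a rate for $\widehat{\mathbf R}_n-\mathbf R_n$, and conditions under which this difference is $o_{\rm p}(n^{-1/2})$. The efficient estimators in [10] rest on that theorem.

Our objective is a simple proof of the whole theorem, including its rate. The idea is that the residual scores and the oracle scores are, apart from a few ties, permutations of the same vector. For Lipschitz densities and a square integrable covariate, the rearrangement inequality bounds the Euclidean distance between them. Under (1.1), their inner products then change only by an amount of the order of the *square* of this distance, plus $\log n$.

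### 1.3. Relation to existing studies

#### 1.3.1. Copula models adjusted for a covariate

The proof in [10], as laid out in its Section 3, has three stages. It establishes a density-weighted oscillation bound for the residual empirical process. It then expands each residual rank into a linear term and four remainder terms. Finally it carries this expansion through the unbounded function $\Phi^{-1}$, where a centering effect removes the linear term. None of these stages is needed below.

Omelka, Hudecová and Neumeyer [6] prove asymptotic equivalence for pseudo-likelihood estimators in more general copula families, also by empirical process methods. Non- and semiparametric regression is treated in [11]. Our argument does not cover those settings.

#### 1.3.2. Normal scores without a covariate

The closest work in method is by T. Zhao [9], who compares $\mathbf R_n$ with the sample correlation matrix of the latent Gaussian data when $\mathbf E$ is observed. That paper views a score column as the rearrangement of a fixed grid nearest to the latent column. It treats cross terms by regressing one latent column on another and using that all score columns have the same norm. Our decomposition (A.8) is the same device as Proposition 3.2 in [9], and we claim no novelty for it.

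Residuals raise two further problems. First, they are not ordered like the latent column. We therefore apply the rearrangement inequality to a truncated monotone transform of the residuals. Second, the estimator of $\mathbf B$ may depend on all coordinates of the errors, which destroys the independence used in [9]. We deal with this by a union bound over all rankings that a regression coefficient can induce. That there are only polynomially many is classical; see Cover [2].

### 1.4. Organization of the paper

Section 2 defines the model and the estimators. Section 3 states two results on the residual ranks, followed by the main bound and the theorem of [10]. Section 4 concludes. Section A contains all the proofs, which use no result from [9] or [10].

### 1.5. Notations

We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The symbol $\lesssim$ hides an absolute constant. Throughout, $p$ and $q$ are fixed and $n\ge2$.

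## 2. Model setup and rank-based estimators

### 2.1. Formal model setup

As in [10], the law $\mathrm P$ means that (1.1) and (1.2) hold, each $E_k$ has a density $f_k$, and $\mathbf X$ is independent of $\mathbf E$. It also requires $\mathbf R$ to be invertible and $\mathbf X$ to have a density and a nonsingular covariance matrix. From these last requirements we only use that $\mathbf X\ne\mathbf 0$ almost surely, and only in Corollary 3.4.

Let $(\mathbf Y_i,\mathbf X_i,\mathbf E_i)$, $i\in[n]$, be independent copies of $(\mathbf Y,\mathbf X,\mathbf E)$. Let $\widehat{\mathbf B}$ be any estimator of $\mathbf B$, and let $\widehat{\mathbf b}_k$ be the $k$th column of $\widehat{\mathbf B}-\mathbf B$. Put

$$
e_{i,k}(\mathbf b)=E_{i,k}-\mathbf b^\top\mathbf X_i,\qquad \mathbf b\in\mathbb R^q .
$$

The errors are then $e_{i,k}(\mathbf 0)$, and the residuals are $\widehat E_{i,k}=e_{i,k}(\widehat{\mathbf b}_k)$.

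### 2.2. Oracle and residual-based estimators

Let $a_j=\Phi^{-1}(j/(n+1))$ for $j\in[n]$, and let $\phi_n=(n^{-1}\sum_ja_j^2)^{-1}$. The proportion of indices with $|a_j|\ge1$ tends to $2\Phi(-1)>0$, so $\phi_n=\mathcal O(1)$.

For $k\in[p]$, define the latent, oracle and residual columns in $\mathbb R^n$ by

$$
(\mathbf G_k)_i=\Phi^{-1}(F_k(E_{i,k})),\qquad
(\mathbf Z_k)_i=a_{\#\{j:\,E_{j,k}\le E_{i,k}\}},\qquad
(\widehat{\mathbf Z}_k)_i=a_{\#\{j:\,\widehat E_{j,k}\le\widehat E_{i,k}\}} .
$$

The estimators $\mathbf R_n$ and $\widehat{\mathbf R}_n$, given by Eqs. (2.1) and (2.5) in [10], have entries

$$
r_{n,kk'}=\frac{\phi_n}{n}\langle\mathbf Z_k,\mathbf Z_{k'}\rangle,\qquad
\widehat r_{n,kk'}=\frac{\phi_n}{n}\langle\widehat{\mathbf Z}_k,\widehat{\mathbf Z}_{k'}\rangle .
$$

Residuals can be tied, for example under least absolute deviation regression. We therefore also define $\mathbf Z_k(\mathbf b)\in\mathbb R^n$, whose $i$th entry is $a_j$ when $e_{i,k}(\mathbf b)$ is the $j$th smallest of $e_{1,k}(\mathbf b),\dots,e_{n,k}(\mathbf b)$, with ties resolved by increasing index. This vector is always a permutation of $(a_1,\dots,a_n)$, and $\mathbf Z_k(\mathbf 0)=\mathbf Z_k$ almost surely.

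## 3. Asymptotics of the estimator based on residual ranks

We use three assumptions, all of which are among the hypotheses of Theorem 3.4 in [10].

**Assumption 3.1.** *$\|\widehat{\mathbf B}-\mathbf B\|=\mathcal O_{\rm p}(\delta_{\mathbf B,n})$ for a deterministic sequence $\delta_{\mathbf B,n}>0$.*

**Assumption 3.2.** *Each $f_k$ is Lipschitz on $\mathbb R$, with constant $L_k$.*

**Assumption 3.3.** *$\mathbb E\|\mathbf X\|^2<\infty$.*

We abbreviate

$$
\kappa_n=(1+n\delta_{\mathbf B,n}^2)\log n .
$$

### 3.1. Results on the residual scores

The two results of this section concern one coordinate at a time and do not involve the copula. The first says that there are few possible rankings and few ties.

**Lemma 3.1.** *Under the law $\mathrm P$, for each $k\in[p]$:*

*(i) for every realization of the sample, $\mathbf b\mapsto\mathbf Z_k(\mathbf b)$ takes at most $n^{2q}$ values;*

*(ii) almost surely, $\widehat{\mathbf Z}_k$ and $\mathbf Z_k(\widehat{\mathbf b}_k)$ differ in at most $q$ entries.*

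*Proof.* See Section A.1. □

The second bounds the distances between the columns.

**Proposition 3.2.** *Under the law $\mathrm P$, for each $k\in[p]$,*

$$
\mathbb E\|\mathbf Z_k-\mathbf G_k\|^2\lesssim\log n. \tag{3.1}
$$

*If Assumptions 3.1–3.3 also hold, then*

$$
\|\mathbf Z_k(\widehat{\mathbf b}_k)-\mathbf Z_k\|^2=\mathcal O_{\rm p}(\kappa_n). \tag{3.2}
$$

*Proof.* See Section A.2. □

Bounds of the type (3.1) are known with $\log\log n$ in place of $\log n$; see [1] and Lemma 3.1 in [9]. The weaker form suffices here and takes a few lines to prove.

### 3.2. Normal scores rank correlation estimator

**Theorem 3.3.** *Under the law $\mathrm P$ and Assumptions 3.1–3.3,*

$$
\widehat r_{n,kk'}-r_{n,kk'}=\mathcal O_{\rm p}\big\{(\delta_{\mathbf B,n}^2+n^{-1})\log n\big\},\qquad k,k'\in[p]. \tag{3.3}
$$

*Proof.* See Section A.3. □

To state the theorem of [10], define for a constant $\gamma$

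$$
\delta_n=\max_{k\in[p]}\int_{(n^{-\gamma},\,1-n^{-\gamma})}\left\{\frac{f_k\circ F_k^{\leftarrow}(u)}{u\wedge(1-u)}\right\}^2\{|\Phi^{-1}(u)|\vee1\}^2\,\mathrm du,
$$

where $F_k^\leftarrow$ is the quantile function of $F_k$, and

$$
\Delta_n=\log(n)\,n^{1/2-\gamma}+n^{1/4}\delta_{\mathbf B,n}\delta_n^{1/2}+\log^{3/2}(n)\,\delta_{\mathbf B,n}^{1/2}+\log^{1/2}(n)\,n^{1/2}\delta_{\mathbf B,n}^2\delta_n .
$$

**Corollary 3.4** (contains Theorem 3.4 in [10])**.** *In addition to the conditions of Theorem 3.3, suppose that $\max_{i\in[n]}\|\mathbf X_i\|\delta_{\mathbf B,n}=\mathcal O_{\rm p}(n^{-\tau})$ for some $\tau>1/4$. Then, for every $\gamma$ with $1/2<\gamma<\min\{2\tau,1\}$,*

$$
\sqrt n(\widehat r_{n,kk'}-r_{n,kk'})=\mathcal O_{\rm p}(\Delta_n),\qquad k,k'\in[p].
$$

*Moreover, $\Delta_n=o(1)$, and hence $\sqrt n(\widehat{\mathbf R}_n-\mathbf R_n)=o_{\rm p}(1)$.*

*Proof.* See Section A.4. □

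### 3.3. Discussion

The statement in [10] also imposes a tail condition, its Assumption 3.5:

$$
\sup_{u\in(\epsilon,1-\epsilon)}\frac{f_k\circ F_k^\leftarrow(u)}{u\wedge(1-u)}=o(\epsilon^{-\tau/\gamma}),\qquad\epsilon\downarrow0 .
$$

For the last conclusion it further requires $\delta_n=o(n^{2\tau-1/2}\log^{-1/2}n)$. Both conditions hold automatically for Lipschitz densities. Indeed, by (A.3) the supremum is at most $(2L_k/\epsilon)^{1/2}$, while $\tau/\gamma>1/2$. Section A.4 shows that $\delta_n=\mathcal O(\log^2n)$.

When $\delta_{\mathbf B,n}=n^{-1/2}$, the bound (3.3) is $\mathcal O_{\rm p}(n^{-1}\log n)$, compared with at best $\mathcal O_{\rm p}(n^{-3/4}\log^{3/2}n)$ in [10]. Under the conditions of Theorem 3.3, asymptotic equivalence holds whenever $\delta_{\mathbf B,n}=o(n^{-1/4}\log^{-1/2}n)$, with no further condition on $\max_i\|\mathbf X_i\|$.

## 4. Conclusion

We have obtained Theorem 3.4 of [10], with a faster rate and fewer conditions, from a Euclidean bound on the score columns and a count of rankings. The argument depends on pairing normal scores with a Gaussian copula. The results of [10] on the residual empirical process, on Spearman's rho and on semiparametric efficiency are separate statements, which we neither use nor reprove.

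## A. Proofs

### A.1. Proof of Lemma 3.1

We drop the index $k$.

(i) Let $S(N,q)$ be the largest number of sign vectors in $\{-,0,+\}^N$ that $N$ affine functions on $\mathbb R^q$ can produce. Clearly $S(0,q)=S(N,0)=1$. The signs of the first $N-1$ functions partition $\mathbb R^q$ into convex cells. The last function can split a cell only if it is nonconstant and its zero hyperplane meets that cell. At most $S(N-1,q-1)$ cells meet this hyperplane, and each splits into at most three. Hence

$$
S(N,q)\le S(N-1,q)+2S(N-1,q-1),
$$

and $S(N,q)\le(2N+1)^q$ by induction. The vector $\mathbf Z(\mathbf b)$ is determined by the signs of the $N=n(n-1)/2$ functions $e_i(\mathbf b)-e_j(\mathbf b)$, $i<j$, and $2N+1\le n^2$.

(ii) The two vectors differ at $i$ only if $\widehat E_i=\widehat E_j$ for some $j>i$. If they differ in $q+1$ entries, then there are $i_1<\dots<i_{q+1}$ and $j_\ell>i_\ell$ for which the system

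$$
E_{i_\ell}-E_{j_\ell}=(\mathbf X_{i_\ell}-\mathbf X_{j_\ell})^\top\mathbf b,\qquad\ell\in[q+1],
$$

has a solution $\mathbf b$. Fix such indices and condition on the covariates. The left sides are linearly independent linear forms in the errors, because their smallest indices are distinct. They therefore have a joint density on $\mathbb R^{q+1}$. The right sides range over a fixed subspace of dimension at most $q$. So the system is solvable with probability zero, and there are only finitely many choices of indices. □

### A.2. Proof of Proposition 3.2

We again drop the index $k$, and put $m(t)=F(t)\wedge(1-F(t))$. We use three elementary inequalities, valid for $u,v\in(0,1)$ and $t\in\mathbb R$:

$$
\Phi^{-1}(u)^2\le2\log\frac1{u\wedge(1-u)},\qquad\text{so that}\quad\max_ja_j^2\le4\log n, \tag{A.1}
$$

$$
|\Phi^{-1}(v)-\Phi^{-1}(u)|\lesssim\Big|\log\frac vu\Big|+\Big|\log\frac{1-v}{1-u}\Big|, \tag{A.2}
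$$

$$
f(t)^2\le2L\,m(t)\qquad\text{under Assumption 3.2}. \tag{A.3}
$$

Inequality (A.1) restates the tail bound $1-\Phi(x)\le e^{-x^2/2}$, $x\ge0$.

For (A.2), the function $\Phi'\circ\Phi^{-1}$ vanishes at $0$ and $1$, and it is concave because its derivative is $-\Phi^{-1}$. It is therefore at least $\sqrt{2/\pi}\,\{u\wedge(1-u)\}$ at $u$. Thus $(\Phi^{-1})'(u)\lesssim1/u+1/(1-u)$, which we integrate.

Inequality (A.3) is classical (cf. [3]). It follows by integrating $f(t\pm y)\ge f(t)-Ly$ over $0\le y\le f(t)/L$.

**Proof of (3.1).** Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of the uniform variables $F(E_i)$, and let $u_j=j/(n+1)$. Rényi's representation [7] states that $-\log U_{(j)}$ is distributed as $\sum_{\ell=j}^n\xi_\ell/\ell$, with independent standard exponential $\xi_\ell$. This sum has variance at most $2/j$, and its mean is within $1/j$ of $-\log u_j$. Hence $\mathbb E\log^2(U_{(j)}/u_j)\le3/j$. Since $1-U_{(j)}$ is distributed as $U_{(n+1-j)}$, inequality (A.2) gives

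$$
\mathbb E\|\mathbf Z-\mathbf G\|^2=\sum_{j\in[n]}\mathbb E\{\Phi^{-1}(U_{(j)})-\Phi^{-1}(u_j)\}^2\lesssim\sum_{j\in[n]}\frac1j\lesssim\log n .
$$

**Proof of (3.2).** *Step 1: removing the ranks.* Let $\psi(t)$ be $\Phi^{-1}(F(t))\in[-\infty,\infty]$ truncated to the interval $[a_1,a_n]$, and let $\mathbf V(\mathbf b)=(\psi(e_i(\mathbf b)))_{i\in[n]}$.

The rearrangement inequality [4, Theorem 368] states that, among the permutations of one vector, the inner product with a second vector is largest when the two are similarly ordered. Equivalently, their distance is then smallest. As $\psi$ is nondecreasing, $\mathbf Z(\mathbf b)$ and $\mathbf V(\mathbf b)$ are similarly ordered, so $\|\mathbf Z(\mathbf b)-\mathbf V(\mathbf b)\|\le\|\mathbf Z-\mathbf V(\mathbf b)\|$. Therefore

$$
\|\mathbf Z(\mathbf b)-\mathbf Z\|\le2\|\mathbf V(\mathbf b)-\mathbf Z\|\le2\|\mathbf V(\mathbf b)-\mathbf V(\mathbf 0)\|+2\|\mathbf G-\mathbf Z\|. \tag{A.4}
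$$

The last step holds because truncation is a contraction that maps $\mathbf G$ to $\mathbf V(\mathbf 0)$ and fixes $\mathbf Z$.

*Step 2: shifting one observation.* Suppose that $m(t)>0$ and $16Ls^2\le m(t)$. By the Lipschitz property and (A.3),

$$
|F(t+s)-F(t)|\le f(t)|s|+\tfrac12Ls^2\le2|s|\sqrt{L\,m(t)}\le\tfrac12m(t).
$$

Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, inequality (A.2) yields

$$
\{\psi(t+s)-\psi(t)\}^2\lesssim Ls^2/m(t). \tag{A.5}
$$

For arbitrary $s$ and $t$, the left side is $\lesssim\log n$ by (A.1).

*Step 3: summation.* Fix $\epsilon>0$, and put $m_i=m(E_i)$ and $\eta_i=16L\epsilon^2\|\mathbf X_i\|^2+1/n$. By Step 2, simultaneously for all $\|\mathbf b\|\le\epsilon$,

$$
\|\mathbf V(\mathbf b)-\mathbf V(\mathbf 0)\|^2\lesssim T(\epsilon):=\sum_{i\in[n]}\Big[\frac{\eta_i}{m_i}\mathbb 1\{m_i\ge\eta_i\}+\log(n)\,\mathbb 1\{m_i<\eta_i\}\Big].
$$

The variable $m_i$ is uniform on $(0,1/2)$ and independent of $\eta_i$, and $\eta_i\ge1/n$. Given $\eta_i$, each of the two terms in brackets therefore has mean at most $2\eta_i\log n$. Thus

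$$
\mathbb E\,T(\epsilon)\le4\big(1+16Ln\epsilon^2\,\mathbb E\|\mathbf X\|^2\big)\log n. \tag{A.6}
$$

Take $\epsilon=M\delta_{\mathbf B,n}$. For each fixed $M$, Markov's inequality gives $T(\epsilon)=\mathcal O_{\rm p}(\kappa_n)$. By Assumption 3.1, $\limsup_n\mathbb P(\|\widehat{\mathbf b}\|>\epsilon)\to0$ as $M\to\infty$. Hence $\|\mathbf V(\widehat{\mathbf b})-\mathbf V(\mathbf 0)\|^2=\mathcal O_{\rm p}(\kappa_n)$, and (3.2) follows from (A.4) and (3.1). □

### A.3. Proof of Theorem 3.3

Put $\mathbf d_k=\mathbf Z_k(\widehat{\mathbf b}_k)-\mathbf Z_k$, so that $\|\mathbf d_k\|^2=\mathcal O_{\rm p}(\kappa_n)$ by (3.2). By Lemma 3.1(ii) and (A.1), almost surely,

$$
\frac n{\phi_n}(\widehat r_{n,kk'}-r_{n,kk'})=\langle\mathbf d_k,\mathbf Z_{k'}\rangle+\langle\mathbf d_{k'},\mathbf Z_k\rangle+\langle\mathbf d_k,\mathbf d_{k'}\rangle+\mathcal O(q\log n). \tag{A.7}
$$

The last two terms are $\mathcal O_{\rm p}(\kappa_n)$. By symmetry and $\phi_n=\mathcal O(1)$, it remains to show that $\langle\mathbf d_k,\mathbf Z_{k'}\rangle=\mathcal O_{\rm p}(\kappa_n)$.

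Let $r=r_{kk'}$ and $\mathbf W=\mathbf G_{k'}-r\mathbf G_k$. The vectors $\mathbf Z_k+\mathbf d_k$ and $\mathbf Z_k$ have the same norm, so $\langle\mathbf d_k,\mathbf Z_k\rangle=-\|\mathbf d_k\|^2/2$. Consequently,

$$
\langle\mathbf d_k,\mathbf Z_{k'}\rangle=-\frac r2\|\mathbf d_k\|^2+\big\langle\mathbf d_k,(\mathbf Z_{k'}-\mathbf G_{k'})-r(\mathbf Z_k-\mathbf G_k)\big\rangle+\langle\mathbf d_k,\mathbf W\rangle. \tag{A.8}
$$

The first two terms are $\mathcal O_{\rm p}(\kappa_n)$ by Proposition 3.2 and the Cauchy–Schwarz inequality.

For the third term, condition on $(E_{i,k},\mathbf X_i)_{i\in[n]}$. Almost surely $E_{i,k}=F_k^\leftarrow(\Phi((\mathbf G_k)_i))$. So by (1.1) and the independence of $\mathbf X$ and $\mathbf E$, the conditional law of $\mathbf W$ is $\mathcal N_n(\mathbf 0,(1-r^2)\mathbf I_n)$. The conditioning fixes the set

$$
\mathcal D=\{\mathbf Z_k(\mathbf b)-\mathbf Z_k:\mathbf b\in\mathbb R^q\},
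$$

which has at most $n^{2q}$ elements by Lemma 3.1(i). With $x=\{(4q+2)\log n\}^{1/2}$, a union bound gives

$$
\mathbb P\big(|\langle\mathbf d,\mathbf W\rangle|>x\|\mathbf d\|\text{ for some }\mathbf d\in\mathcal D\big)\le2n^{2q}e^{-x^2/2}=2/n .
$$

We have $\mathbf d_k\in\mathcal D$ however $\widehat{\mathbf B}$ depends on the data. Hence, with probability at least $1-2/n$, we have $|\langle\mathbf d_k,\mathbf W\rangle|\le x\|\mathbf d_k\|$, and the right side is $\mathcal O_{\rm p}(\kappa_n)$. □

### A.4. Proof of Corollary 3.4

Since $\|\mathbf X_1\|>0$ almost surely and $\|\mathbf X_1\|\delta_{\mathbf B,n}=\mathcal O_{\rm p}(n^{-\tau})$, we have $\delta_{\mathbf B,n}=\mathcal O(n^{-\tau})$. As $\gamma<\min\{2\tau,1\}$, it follows that $\delta_{\mathbf B,n}^2+n^{-1}=o(n^{-\gamma})$. Theorem 3.3 then gives

$$
\sqrt n(\widehat r_{n,kk'}-r_{n,kk'})=o_{\rm p}\big(\log(n)\,n^{1/2-\gamma}\big),
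$$

and $\log(n)\,n^{1/2-\gamma}$ is the first of the four nonnegative terms of $\Delta_n$.

By (A.1) and (A.3), the integrand defining $\delta_n$ is at most $4L_k\log(n)/\{u\wedge(1-u)\}$. Hence $\delta_n=\mathcal O(\log^2n)$. Since $\gamma>1/2$ and $\tau>1/4$,

$$
\Delta_n=\mathcal O\big\{(n^{1/2-\gamma}+n^{1/4-\tau}+n^{-\tau/2}+n^{1/2-2\tau})\log^{5/2}n\big\}=o(1).\qquad\square
$$

## References

[1] Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261(1259).

[2] Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.*, 15(2):434–439.

[3] Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13(2):203–210.

[4] Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*. Cambridge University Press, 2nd edition.

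[5] Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli*, 3(1):55–77.

[6] Omelka, M., Hudecová, Š., and Neumeyer, N. (2019). Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models. arXiv:1903.04221.

[7] Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 4:191–231.

[8] Segers, J., van den Akker, R., and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Ann. Statist.*, 42(5):1911–1940.

[9] Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

[10] Zhao, Y., Gijbels, I., and Van Keilegom, I. (2020). Inference for semiparametric Gaussian copula model adjusted for linear regression using residual ranks. *Bernoulli*, 26(4):2815–2846. Numbering follows the accepted version.

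[11] Zhao, Y., Gijbels, I., and Van Keilegom, I. (2022). Parametric copula adjusted for non- and semiparametric regression. *Ann. Statist.*, 50(2):754–780.
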